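# THREE TYPES OF DISTORTION OF A GENERATING DEPENDENCE

Claude

*Autonomous unpublished manuscript*

After marginalising and conditioning in a linear triangular system, a regression coefficient $\beta$ may differ from the generating dependence $\theta$, the effect carried by the directed paths that avoid the conditioning set. We ask when the graph guarantees that this distortion is moderate. For Gaussian systems with unrestricted nonzero coefficients, unrestricted variances and at least one such path, we prove that the conditional covariance matrix of the two variables concerned relates to $\theta$ in one of only three ways. Either $\theta=\beta$; or $\rho^2\le\beta/\theta\le1$ for $\theta\ne0$, with $\rho$ the partial correlation and with sharp bounds; or the attainable pairs of matrix and generating dependence are dense. A separation criterion decides between the three types in linear time. The bounds extend to non-Gaussian distributions with log-concave factors and linear equations along the directed paths, which covers repeated truncation and logistic selection. We also determine when a summary graph shows the type correctly, and how to choose covariates so that the bounds apply.

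*AMS 2000 subject classifications:* Primary 62H99; secondary 62H20, 62J05.

*Keywords and phrases:* Attenuation, Confounding, Log-concave density, Parent graph, Reverse regression, Selection, Summary graph, Triangular system.

## 1. Introduction.

A linear triangular system generates the components of a vector variable $Y$ one at a time, by equations

$$Y_j=\sum_{l\in \mathrm{par}_j}\alpha_{jl}Y_l+\varepsilon_j,\qquad j\in V, \tag{1.1}$$

with independent residuals of variances $\delta_j>0$. Its parent graph is directed and acyclic, with an arrow $l\to j$ for each $l\in\mathrm{par}_j$.

Suppose that the dependence of $Y_i$ on $Y_k$ is studied after conditioning on $Y_c$ and marginalising over all other variables. The set $c$ may contain covariates as well as variables that govern selection into the study. One then sees the $2\times2$ conditional covariance matrix $\Sigma$ of $(Y_i,Y_k)$, with regression coefficient and squared partial correlation

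$$\beta=\sigma_{ik}/\sigma_{kk},\qquad \rho^2=\sigma_{ik}^2/(\sigma_{ii}\sigma_{kk}).$$

The generating dependence is instead

$$\theta=\sum_{D}\ \prod_{(l\to j)\in D}\alpha_{jl}, \tag{1.2}$$

where $D$ runs through the directed paths from $k$ to $i$ that avoid $c$. It equals $\alpha_{ik}$ if the arrow $k\to i$ is the only such path. It is the total effect if no directed path from $k$ to $i$ meets $c$.

The summary graphs of Wermuth (2011) distinguish dependences that stay undistorted from those that may be severely distorted; see also Wermuth and Cox (2008). Our question is what lies between these two cases. Can a graph permit a distortion and still limit its size? Which limits can arise?

One intermediate case is familiar. With $k\to i\to y$ and $c=\{y\}$, selection acts on the response alone, and a Gaussian regression coefficient shrinks towards zero. One might expect larger graphs to produce many further cases, such as bounded amplification, or a preserved sign with no limit on the size. We show that they produce none. For the Gaussian family over any parent graph in which the sum (1.2) is not empty, exactly one of the following holds.

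I. The dependence is *undistorted*: always $\beta=\theta$.

II. The dependence is *bracketed*: whenever $\theta\neq0$,
$$\rho^2\le \beta/\theta\le 1, \tag{1.3}$$
and these bounds are sharp.

III. The dependence is *unrestricted*: every pair $(\Sigma,\theta)$ can be approximated.

In particular, if a graph allows $\beta/\theta>1$ at all, then it allows ratios of either sign and of any size. For $\beta\ne0$, inequality (1.3) places $\theta$ between the direct slope $\beta$ and the slope $\beta/\rho^2$ obtained from the reverse regression.

After preliminary results in Section 2, we define the three types graphically in Section 3. In Section 4, we derive the bounds for log-concave distributions, where they hold for all regression quantiles as well. Section 5 proves that the classification is complete. Section 6 treats summary graphs and the choice of covariates.

Type I is known. For total effects, it is the adjustment criterion of Shpitser, VanderWeele and Robins (2010); see also Perković et al. (2018) and, for partial regression coefficients in general, Shimokawa (2025). For a single selection step, attenuation was derived by Goldberger (1981), and the role of log-concavity appears in Goldberger (1983) and Heckman and Honoré (1990). Pearl (2013) computes distortions in small graphs. Chaudhuri (2014) gives sufficient conditions for ordering squared partial correlations. Peña (2020) factorizes partial covariances in singly connected graphs and shows that conditioning cannot reverse their signs there. Bounds by direct and reverse regression are classical for errors in variables (Frisch, 1934). To our knowledge, the characterization of type II for arbitrary parent graphs is new, as is the absence of any further type.

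## 2. Notation and preliminary results.

**2.1. *The range of a parent graph.*** We fix distinct nodes $i,k$ and a set $c\subseteq V\setminus\{i,k\}$. A directed path from $k$ to $i$ that avoids $c$ is called a *route*. Throughout, we assume that at least one route exists.

The *Gaussian family* consists of all systems (1.1) with Gaussian residuals, nonzero coefficients and positive residual variances. Let $\mathcal P$ be the set of positive definite $2\times2$ matrices. The *range* $\mathcal R$ is the closure, in $\mathcal P\times\mathbb R$, of the set of pairs $(\Sigma,\theta)$ attained in this family.

Three elementary facts will be used to find points of $\mathcal R$. First, by continuity, coefficients may be set to zero. Second, multiplying $Y_k$ by a nonzero constant maps the family to itself, so that any nonzero $\theta$ may be reduced to $\theta=1$. Third, let a Gaussian density have the positive definite concentration form $P_0+nP_1$, with $P_0,P_1$ positive semidefinite. As $n\to\infty$, its covariance matrix tends to that of the Gaussian distribution on the null space of $P_1$ with concentration form $P_0$. When $P_1$ is a sum of squares of linear forms, we say that these forms are *pinned* to zero.

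**2.2. *Separation.*** An inner node of a path is a collision node if both adjacent arrows point to it. A path is *active* if each collision node is in $c$ or is an ancestor of $c$, and no other inner node is in $c$. Two disjoint node sets outside $c$ are *separated* if no active path joins them.

The moral graph joins any two members of each set $\{j\}\cup\mathrm{par}_j$. By Lauritzen et al. (1990), sets $a,b$ are separated if and only if $c$ intersects every path between them in the moral graph of the subgraph induced by $a\cup b\cup c$ and its ancestors.

A *tail* of a collision node is a directed path, possibly without edges, from that node to $c$, having only its last node in $c$. The following lemma adapts a device of Geiger and Pearl (1990).

LEMMA 1. Active paths with disjoint tails. *Let $\mathcal T$ be a set of nodes outside $c$, and let $\mathcal T_0\subseteq\mathcal T$ contain every node of $\mathcal T$ that has an offspring. Suppose that an active path joins a node of $\mathcal T_0$ to another node of $\mathcal T$. Then such a path, and tails of its collision nodes, can be chosen so that*

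(i) *each tail meets the path only in its first node;*

(ii) *the tails are disjoint;*

(iii) *the endpoints are the only nodes of $\mathcal T$ on the path or on the tails.*

PROOF. Take such a path with the fewest collision nodes and, subject to this, the fewest edges. Choose any tails.

Suppose that the tail of $h$ first returns to the path at $x$. Replace the stretch between $h$ and $x$ by this part of the tail. The new path is active, and $h$ is no longer a collision node. Node $x$ becomes a new collision node only if the old stretch had an arrow pointing away from $x$. By acyclicity, that stretch then contained a further collision node, which is lost too. The number of collision nodes has decreased, which proves (i).

Suppose that the tail of $h$ first meets the tail of $h'$ at $x$. Rerouting through $h\to\cdots\to x\leftarrow\cdots\leftarrow h'$ replaces at least two collision nodes by one. This proves (ii).

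A node $x\in\mathcal T$ violating (iii) has an offspring, so it is in $\mathcal T_0$. Follow the path from an endpoint to $x$, using part of a tail if necessary. The result is active, and has either fewer collision nodes, or equally many and fewer edges. □

**2.3. *Log-concave chains.*** We use the theorem of Prékopa (1973) that integrating out arguments of a log-concave function preserves log-concavity. The functions of one variable that we obtain in this way are finite. Otherwise, one of them would be infinite throughout the interior of its support, and the joint density could not be normalised.

The single step in the next proof is a standard likelihood ratio argument; compare Efron (1965).

LEMMA 2. Slopes in a log-concave chain. *Let $(Z_0,\dots,Z_s)$ have a density proportional to*

$$\prod_{t=0}^s h_t(z_t)\prod_{t=1}^s g_t(z_t-z_{t-1}), \tag{2.1}$$

*with all factors log-concave. Then the conditional mean and every conditional quantile of $Z_s$ given $Z_0=z$ have difference quotients in $[0,1]$, and*

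$$0\le \operatorname{cov}(Z_0,Z_s)\le\operatorname{var}(Z_0).$$

*The same holds with $Z_0$ and $Z_s$ interchanged.*

PROOF. Put $u_s=h_s$ and $u_{t-1}(z)=h_{t-1}(z)\int g_t(w-z)u_t(w)\,dw$. These functions are log-concave. The variables form a Markov chain whose transition density from $z$ to $w$ is proportional to $g_t(w-z)u_t(w)$.

For $z<z'$ and $w<w'$, log-concavity gives

$$g_t(w'-z')g_t(w-z)\ge g_t(w-z')g_t(w'-z).$$

Hence $Z_t$ is stochastically increasing in $Z_{t-1}$. The increment $e=w-z$ has density proportional to $g_t(e)u_t(e+z)$, and for $e<e'$,

$$u_t(e'+z')u_t(e+z)\le u_t(e+z')u_t(e'+z).$$

Hence the increment is stochastically decreasing in $Z_{t-1}$. The quantile function $q_t$ of the transition therefore satisfies

$$0\le q_t(z',p)-q_t(z,p)\le z'-z,\qquad 0<p<1.$$

Compose these maps, using a vector $U$ of independent uniform variables for the levels $p$. This represents $Z_s$ as $\psi(Z_0,U)$, where $U$ is independent of $Z_0$ and each $\psi(\cdot,U)$ has difference quotients in $[0,1]$. The claims on means and quantiles follow. With $Z_0'$ an independent copy of $Z_0$,

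$$2\operatorname{cov}(Z_0,Z_s)=E\big[(Z_0-Z_0')\{\psi(Z_0,U)-\psi(Z_0',U)\}\big],$$

which lies between $0$ and $2\operatorname{var}(Z_0)$. Finally, reversing the order of the variables preserves the form (2.1). □

## 3. The cut graph and the three types.

**3.1. *Definitions.*** The criterion first locates the places where conditioning acts on the routes.

DEFINITION 1. Mediators, bottlenecks and leaks. *A mediator is a node other than $k$ that lies on a route; in particular, $i$ is a mediator. A bottleneck is a mediator that lies on every route. A mediator leaks if a directed path leads from it to $c$ without meeting another mediator. Such a path, stopped at its first node in $c$, is a leak path.*

Suppose that every leaking mediator is a bottleneck. We then call $k$, $i$ and the leaking mediators the *stations*, and list them in the order in which every route passes them:

$$k=m_0,\ m_1,\ \dots,\ m_s=i.$$

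DEFINITION 2. Cut graph. *Delete all arrows from stations to mediators. Then replace each $m_t$ with $t\ge1$ by two nodes: an in-copy $m_t^-$, which keeps the remaining arrows pointing to $m_t$, and an out-copy $m_t^+$, which keeps the remaining arrows starting at $m_t$. The result is the cut graph. Its terminals are $k$ and the $2s$ copies.*

The deletion extends the proper back-door graph of van der Zander, Liśkiewicz and Textor (2019). Node splitting is familiar from Richardson and Robins (2013).

DEFINITION 3. The three types. *Suppose that every leaking mediator is a bottleneck and that any two terminals of the cut graph are separated given $c$. Then $(i,k,c)$ is of type I if no mediator leaks, and of type II if some mediator leaks. In all other cases, it is of type III.*

**3.2. *Checking the type.*** Nodes that are neither in $\{i\}\cup c$ nor ancestors of this set affect neither the type, nor $\theta$, nor the distribution of $(Y_i,Y_k,Y_c)$. After deleting them, we call the parent graph *reduced*.

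LEMMA 3. The criterion in a reduced graph. *In a reduced graph, a mediator leaks if and only if it has an offspring that is not a mediator. If the cut graph is defined, its terminals are pairwise separated if and only if they lie in distinct components of its moral graph after removal of $c$. For any parent graph, the type can be found in time linear in the number of nodes and arrows.*

PROOF. Let $x$ be an offspring of a mediator, and not itself a mediator. There is a directed path, possibly without edges, from $x$ to $\{i\}\cup c$. If it met a mediator before meeting $c$, then $x$ would lie on a route. It therefore completes a leak path. The converse is immediate.

Every node of the cut graph is a terminal, a node of $c$, or an ancestor of one of these. To see this, follow a directed path towards $\{i\}\cup c$ up to its first station or node of $c$. The second claim follows by applying the moral graph criterion to one terminal and the set of all other terminals.

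Ancestors and mediators are found by graph searches. A mediator is a bottleneck exactly when no arrow among $k$ and the mediators jumps over it in the generating order, which is checked in one pass. The components are found without forming the moral graph, by attaching each set $(\{j\}\cup\mathrm{par}_j)\setminus c$ to one auxiliary node. □

EXAMPLE 1. Selection on the response. *The graph $k\to i\to y$ with $c=\{y\}$ is of type II. Now add a common parent $x$ of $i$ and $y$. The arrow $k\to i$ is still the only path between $k$ and $i$. But the path $i^-\leftarrow x\to y\leftarrow i^+$ is active in the cut graph, so the type is III. With unit residual variances, $\alpha_{yi}=\alpha_{yx}=1$ and $\alpha_{ix}=a$, one finds*

$$\beta/\theta=(a+2)/\{(a+1)^2+2\},$$

*which is $-1/6$ for $a=-3$. Adding $x$ to $c$ restores type II.*

EXAMPLE 2. Selection at two stages. *Take the arrows*

$$k\to a\to m,\quad k\to b\to m,\quad m\to i,\quad a\leftarrow w\to b,\quad k\leftarrow x\to i,\quad m\to y_1,\quad i\to y_2,$$

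*and $c=\{x,y_1,y_2\}$. The stations are $k,m,i$, and the type is II. An added arrow $a\to y_1$ gives type III, since $a$ then leaks without being a bottleneck. Adding instead a common parent of $m$ and $i$ also gives type III, since it connects $m^-$ with $i^-$. In this last graph, the type is II for $c=\{x,y_2\}$. Thus confounding between a mediator and the response becomes harmful here only through selection on that mediator.*

## 4. Bounds for dependences of types I and II.

We now consider a density $f_V=\prod_j f_{j|\mathrm{par}_j}$ generated over the parent graph. Variables outside $c$ are real and continuous, while those in $c$ may be discrete. We fix a level $y_c$ at which $f_V$ has a finite positive integral over the other variables. Two conditions are used.

(A) Each mediator has a linear equation with an additive residual, that is, $f_{j|\mathrm{par}_j}=p_j(y_j-\sum_l\alpha_{jl}y_l)$.

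(B) At the level $y_c$, each factor $f_{j|\mathrm{par}_j}$ is log-concave in the variables outside $c$.

Condition (A) suffices to define $\theta$ by (1.2). Condition (B) holds for linear equations with, for instance, Gaussian, logistic, exponential or uniform residuals. It also holds for a selection indicator in $c$ that follows a logistic or probit regression on its parents, or that restricts its parents to a convex set.

Let $\theta_{jl}$ denote the sum (1.2) for paths from $l$ to $j$, and put $\theta_t=\theta_{m_tm_{t-1}}$. Since every route passes all stations,

$$\theta=\theta_1\cdots\theta_s. \tag{4.1}$$

We attach a variable $x_j$ to each node of the cut graph, with $x_c=y_c$, and a factor to each node other than the out-copies:

- A node that is not a mediator keeps its factor, with any parent $m_t$, $t\ge1$, read as $m_t^+$.
- A mediator $j$, or its in-copy if $j$ is a station, receives $p_j(x_j-\sum_l\alpha_{jl}x_l)$, where the sum is over its parents in the cut graph.

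We write $z_0$ for the variable at $k$, $e_t$ for that at $m_t^-$, and $z_t$ for that at $m_t^+$. Let $F(z_0,e_1,z_1,\dots,e_s,z_s)$ be the integral of the product of all factors over the remaining variables outside $c$.

LEMMA 4. The density of the stations. *Let the graph be reduced, let every leaking mediator be a bottleneck, and assume* (A). *Then the conditional density of $(Y_{m_0},\dots,Y_{m_s})$ at $(z_0,\dots,z_s)$ is proportional to*

$$F(z_0,\ z_1-\theta_1z_0,\ z_1,\ \dots,\ z_s-\theta_sz_{s-1},\ z_s). \tag{4.2}$$

PROOF. Let segment $t$ consist of the mediators generated after $m_{t-1}$ and no later than $m_t$. For $j$ in this segment, put

$$x_j=y_j-\theta_{jm_{t-1}}\,y_{m_{t-1}}.$$

For $j=m_t$, assign this value to the in-copy, and assign $y_{m_t}$ to the out-copy. For nodes that are not mediators, put $x_j=y_j$.

Consider a parent of $j$ that is $k$ or a mediator. It must be $m_{t-1}$ or lie in segment $t$, since otherwise a route would bypass $m_{t-1}$. No other parent of $j$ can be reached from $m_{t-1}$ by a directed path avoiding $c$, since it would then be a mediator. Hence

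$$\theta_{jm_{t-1}}=\alpha_{jm_{t-1}}+\sum_{l\text{ in segment }t}\alpha_{jl}\theta_{lm_{t-1}},$$

with zero coefficients for missing arrows. The residual $y_j-\sum_l\alpha_{jl}y_l$ therefore equals the argument of $p_j$ in the cut graph.

By Lemma 3, a mediator that is not a station has only mediators as offspring. So the factors of the nodes that are not mediators are unchanged as well. For fixed values of the stations, the substitution is a translation of the other variables. Integrating over them gives (4.2). □

PROPOSITION 1. Bounds by direct and reverse regression. *Assume* (A), *and let all statements refer to the conditional distribution given $Y_c=y_c$.*

(i) *For type I, $Y_i-\theta Y_k$ is independent of $Y_k$.*

(ii) *For type II with $\theta=0$, $Y_i$ is independent of $Y_k$.*

(iii) *For type I or II with $\theta\ne0$, assume also* (B). *Then the conditional mean and all conditional quantiles of $Y_i$ given $Y_k$ have difference quotients between $0$ and $\theta$. Those of $Y_k$ given $Y_i$ have difference quotients between $0$ and $1/\theta$. Moreover, $\rho^2\le\beta/\theta\le1$.*

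PROOF. Reduce the graph. The arguments outside $c$ of any one factor lie in a single component of the moral graph in Lemma 3, and each component contains at most one terminal. Thus $F$ is a product of functions of one variable, and (4.2) becomes

$$\prod_{t=0}^s h_t(z_t)\prod_{t=1}^s g_t(z_t-\theta_tz_{t-1}). \tag{4.3}$$

For type I, we have $s=1$ and the out-copy of $i$ is isolated. So $h_1$ is constant, which gives (i). If $\theta=0$, then some $\theta_t$ vanishes by (4.1), and (4.3) splits into two independent parts. This gives (ii).

Under (B), the factors in (4.3) are log-concave. For $\theta\neq0$, the variables $Z_t=Y_{m_t}/(\theta_1\cdots\theta_t)$ have a density of the form (2.1), with $Z_0=Y_k$ and $Z_s=Y_i/\theta$. Lemma 2 gives the claims on means and quantiles, together with

$$0\le\beta/\theta\le1,\qquad 0\le\theta\sigma_{ik}/\sigma_{ii}\le1. \tag{4.4}$$

The product of the two middle terms is $\rho^2$, so that $\rho^2\le\beta/\theta$. □

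Condition (B) cannot simply be omitted. In $k\to i\to y$, let $\alpha_{yi}=1$ and let $\varepsilon_y$ be uniform on a short interval. Conditioning on $Y_y$ then confines $Y_i$ to a short window. For smooth positive $p_i$, the derivative of the conditional mean of $Y_i$ with respect to $y_k$ is

$$-\theta\,\operatorname{cov}\{Y_i,\ (\log p_i)'(Y_i-\theta y_k)\mid y_k,y_c\}.$$

Its sign is opposite to that of $\theta$ whenever $\log p_i$ is strictly convex on the shifted window, as happens in the tails of a Student distribution.

## 5. Completeness of the three types.

We return to the Gaussian family. As $\Sigma$ does not depend on the level of $Y_c$, we take $y_c=0$.

Suppose for the moment that the graph is reduced and the cut graph is defined. Then $F$ is proportional to $\exp(-Q/2)$. Here $Q$ is the quadratic form in the terminal variables obtained by minimising the sum of squared standardised residuals over the other variables. It depends only on the residual variances and on the coefficients of the arrows in the cut graph. We call these the *cut parameters*.

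LEMMA 5. Free choice of the segment effects. *Choose any cut parameters, with zero coefficients permitted, and any real numbers $\theta_1,\dots,\theta_s$. Then* (4.2) *defines a nondegenerate Gaussian distribution. The covariance matrix $\Sigma$ of its last and first components satisfies $(\Sigma,\theta_1\cdots\theta_s)\in\mathcal R$.*

PROOF. Together with the relations $z_t=\theta_tz_{t-1}+e_t$, the equations of the cut graph at nodes outside $c$ form a triangular system in the original generating order. So all residuals vanish only if all variables vanish. Hence (4.2) is nondegenerate, and $\Sigma$ is continuous in the cut parameters and in $\theta_1,\dots,\theta_s$.

In the original system, $\theta_t$ is a linear function of the coefficients of the deleted arrows starting at $m_{t-1}$. The multiplier of the arrow $m_{t-1}\to j$ is $\theta_{m_tj}$, read as $1$ for $j=m_t$. This is a nonzero polynomial in the cut parameters. For a dense set of cut parameters, the deleted arrows can therefore produce any prescribed $\theta_1,\dots,\theta_s$. Continuity completes the proof. □

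PROPOSITION 2. The three possible ranges. *For the Gaussian family over any parent graph with at least one route,*

(i) *for type I, $\mathcal R=\{(\Sigma,\theta):\theta=\beta\}$;*

(ii) *for type II, $\mathcal R=\{(\Sigma,\theta):\beta=0,\text{ or }\theta\text{ lies in the closed interval between }\beta\text{ and }\beta/\rho^2\}$;*

(iii) *for type III, $\mathcal R=\mathcal P\times\mathbb R$.*

PROOF. We may take the graph to be reduced. To *keep* a set of arrows means to set all other coefficients to zero. Proposition 1 shows that $\mathcal R$ is contained in the sets stated in (i) and (ii), so only the reverse inclusions remain.

*Type I.* Keep one route and let the residual variances of its inner nodes tend to zero. This gives $Y_i=\theta Y_k+\varepsilon_i$ with arbitrary $\theta,\delta_k,\delta_i$, and hence every $\Sigma$.

*Type II.* Use Lemma 5 with all $\theta_t=1$. In the cut graph, keep only a leak path from one out-copy $m_t^+$. It contributes to $Q$ a term $hz_t^2$, with $h>0$ arbitrary. Pin all $e_r$ with $r\ne t$. The concentration form of $(Y_i,Y_k)$ becomes

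$$aY_k^2+b(Y_i-Y_k)^2+hY_i^2,$$

with arbitrary positive $a,b,h$. These forms give precisely the matrices $\Sigma$ for which all inequalities (4.4) are strict at $\theta=1$. Rescaling and taking the closure gives (ii).

*Type III, when a leaking mediator $j$ is not a bottleneck.* Take a route $D$ through $j$ and a route $D'$ avoiding $j$. Let $p$ be the last node before $j$ on $D$ that is also on $D'$, and let $q$ be the first such node after $j$. By acyclicity, the stretch of $D'$ from $p$ to $q$ meets $D$ only in its endpoints.

Keep $D$, this stretch and a leak path from $j$. Give the arrow of $D$ pointing to $j$ the coefficient $\theta-b$, the last arrow of the stretch the coefficient $b$, and all other kept arrows the coefficient one. The generating dependence is then $\theta$. Let the residual variances of the nodes on these paths, other than $k,j,i$, tend to zero. In the limit,

$$Y_j=(\theta-b)Y_k+\varepsilon_j,\qquad Y_i=bY_k+Y_j+\varepsilon_i,$$

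and we condition on $Y_j=0$. As $\delta_j\to\infty$, the conditional distribution tends to that of $Y_k=\varepsilon_k$, $Y_i=bY_k+\varepsilon_i$. Since $b,\delta_k,\delta_i$ and $\theta$ are arbitrary, (iii) follows.

*Type III, when two terminals are joined by an active path.* By Lemma 5 and rescaling, it suffices to approximate every $\Sigma$ with all $\theta_t=1$. We proceed in three steps.

*Step 1: choice of arrows.* If some active path between terminals has $k$ or an out-copy as an endpoint, apply Lemma 1 with $\mathcal T_0$ consisting of $k$ and the out-copies. This is permitted because in-copies have no offspring. Otherwise, apply it with $\mathcal T_0$ the set of all terminals. Keep the resulting path $\pi$ and its tails, and denote the variables at its endpoints by $T,T'$.

If the endpoints are two in-copies $m_t^-,m_r^-$ with $t<r$, then $1\le t<s$, so $m_t$ leaks. In this case, keep also a leak path from $m_t^+$. It is disjoint from $\pi$ and the tails. For otherwise we could follow it to the first common node, then go backwards along the tail if necessary, and then along $\pi$. This would be an active path from $m_t^+$ to an in-copy, contrary to our choice of $\pi$. The leak path therefore contributes a separate term $hz_t^2$ to $Q$, with $h>0$ arbitrary.

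All other terminals are now isolated. An isolated in-copy $m_l^-$ contributes $e_l^2/\delta_{m_l}$, and an isolated out-copy contributes nothing. If $k$ is isolated, it contributes $z_0^2/\delta_k$.

*Step 2: the contribution of $\pi$.* Let $T=w_0,w_1,\dots,w_n=T'$ be the variables at the nodes of $\pi$ that are not collision nodes. Consecutive ones are linked by an arrow, or by a collision node with its tail. After integrating out the collision nodes and tails, each link contributes a term

$$(w_l-\gamma_lw_{l-1})^2/v_l,$$

where $\gamma_l\ne0$ and $v_l>0$ can be chosen freely. In addition, call a node a source of $\pi$ if no arrow of $\pi$ points to it. Each source that is not an out-copy contributes its squared variable divided by its residual variance.

Such a source exists unless both endpoints are out-copies. Indeed, $\pi$ would otherwise be a directed path avoiding $c$ from an out-copy to $k$ or to an in-copy. The first is excluded by acyclicity. In the second case, the node following the out-copy would lie on a route, whereas all arrows from stations to mediators have been deleted.

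For all links but one, put $\gamma_l=1$ and let $v_l\to0$. Let the variances of the sources tend to infinity, except for one of them if the endpoints are not both out-copies. The contribution of $\pi$ to $Q$ then tends to

$$(T'-\gamma T)^2/v \tag{5.1}$$

if both endpoints are out-copies. Otherwise, it tends to (5.1) plus an arbitrary positive multiple of $T^2$ or of $T'^2$, according to the position of the retained source. By completing a square, either version gives every positive definite form in $(T,T')$ with a nonzero cross term.

*Step 3: pinning.* Recall that $e_l=z_l-z_{l-1}$, $z_0=Y_k$ and $z_s=Y_i$. Pin the variables listed below. In each case a plane remains, on which both $(Y_k,Y_i)$ and $(T,T')$ are coordinates.

| $(T,T')$ | pinned variables | $T$ | $T'$ |
|---|---|---|---|
| $(z_t,e_r)$, $t<r$ | all $e_l$ with $l\ne r$ | $Y_k$ | $Y_i-Y_k$ |
| $(e_t,z_r)$, $t\le r$ | all $e_l$ with $l\ne t$ | $Y_i-Y_k$ | $Y_i$ |
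| $(z_t,z_r)$, $t<r$ | all $e_l$ with $l\ne r$ | $Y_k$ | $Y_i$ |
| $(e_t,e_r)$, $t<r$ | $z_t$ and all $e_l$ with $l\ne t,r$ | $-Y_k$ | $Y_i$ |

In the third row, remove the term in $e_r^2$ by letting $\delta_{m_r}\to\infty$.

If both endpoints are out-copies, the concentration form on the plane is now $(Y_i-\gamma Y_k)^2/v+Y_k^2/\delta_k$. In all other cases, let $\delta_k\to\infty$ if $k$ is isolated, so that only the contribution of $\pi$ remains. Either way, we obtain a dense set of positive definite forms in $(Y_i,Y_k)$. This proves (iii). □

COROLLARY 1. Any restriction implies the bracket. *For the members of the Gaussian family with $\theta\ne0$, the following are equivalent: $\beta/\theta$ is bounded above; $\beta/\theta$ is bounded below; $\beta$ and $\theta$ never have opposite signs;* (1.3) *always holds; the type is I or II.*

PROOF. The first four statements hold for types I and II and fail for type III. □

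Taking the closure in the definition of $\mathcal R$ adds little.

COROLLARY 2. Values attained exactly. *For types II and III and almost every $\Sigma\in\mathcal P$, all but finitely many values of $\theta$ with $(\Sigma,\theta)\in\mathcal R$ are attained, together with this $\Sigma$, in the Gaussian family.*

PROOF. The attained set is the image of a semialgebraic set under a rational map, so it is semialgebraic. It therefore differs from its closure by a semialgebraic set of smaller dimension (Bochnak, Coste and Roy, 1998, Section 2.8), here at most three. Since $\mathcal P$ has dimension three, almost all fibres of this difference are finite. □

One might hope for further types by comparing $\beta$ with a different generating quantity. The next result excludes this for all sums over directed paths. It covers the total effect and the coefficient of an arrow $k\to i$, whenever these differ from (1.2).

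COROLLARY 3. Other sums over paths. *Let $\theta^*$ be defined as in* (1.2), *but over a nonempty set of directed paths from $k$ to $i$ other than the set of all routes. Then the pairs $(\Sigma,\theta^*)$ attained in the Gaussian family are dense in $\mathcal P\times\mathbb R$.*

PROOF. Suppose that the set contains a path through $c$. For generic coefficients, $\theta^*$ is then a nonconstant affine function of the coefficient of an arrow starting in $c$. The matrix $\Sigma$ does not depend on this coefficient, and it ranges over a dense set because a route exists.

Otherwise, there are a route $D$ in the set and a route $D'$ outside it. Change $D$ into $D'$ one stretch at a time, between consecutive common nodes. At some step the route leaves the set, so we may assume that $D$ and $D'$ differ in a single stretch. Keep these two routes and let the residual variances of their inner nodes tend to zero. Then $\theta^*$ is the weight of $D$, while $\beta$ is the sum of the two weights. These weights, $\delta_k$ and $\delta_i$ are arbitrary. □

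## 6. Summary graphs and the choice of covariates.

**6.1. *Reading the type from a summary graph.*** A summary graph has node set $(u,v)$, with acyclic arrows pointing to $u$, dashed lines within $u$ and full lines within $v$. In its Gaussian linear model, the nodes of $u$ satisfy equations (1.1) with a residual covariance matrix $W$. The vector $Y_v$ is independent of these residuals and has concentration matrix $\Omega$. The matrices $W$ and $\Omega$ are positive definite, with zeros at the missing dashed and full lines, respectively. We define $\theta$ and $\mathcal R$ as before.

The *associated parent graph* replaces each dashed line by a new common parent, and each full line by a new common offspring that is added to $c$. We define the type in the summary graph to be the type in this parent graph. Equivalently, one applies Definitions 1 to 3 directly, attaching dashed lines to in-copies and using separation for summary graphs.

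Marginalising a parent graph over a set $M$ gives the following summary graph. It has an arrow $l\to j$ if a directed path from $l$ to $j$ has all inner nodes in $M$. It has a dashed line between two nodes if both are reached by such paths from one node of $M$. This operation preserves separation among the remaining nodes (Koster, 2002; Wermuth, 2011).

PROPOSITION 3. Types in summary graphs.

(i) *Proposition 2 holds for the Gaussian linear model of every summary graph with at least one route.*

(ii) *Let a parent graph be marginalised over a set $M$ disjoint from $\{i,k\}\cup c$. If $M$ contains no leaking mediator, the summary graph has the same type as the parent graph. Otherwise, the summary graph is of type III.*

PROOF. (i) Delete the nodes that are removed when the associated parent graph is reduced. That parent graph generates members of the summary graph model with the same arrow coefficients, so its range is contained in $\mathcal R$. The pairs $(W,\Omega)$ that it generates include a nonempty open set, namely the strictly diagonally dominant matrices with nonzero entries at the lines present.

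For types I and II, apply the substitution of Lemma 4 to the quadratic form $\varepsilon_u^{\mathrm T}W^{-1}\varepsilon_u+y_v^{\mathrm T}\Omega y_v$ at $y_c=0$, and minimise over the variables that are not terminals. The resulting form $Q$ is positive semidefinite, and its entries are rational in the parameters. It is diagonal on the open set just described, and hence everywhere. So (4.3) holds with log-concave factors, and $h_1$ is constant for type I. The proof of Proposition 1 now gives the opposite inclusion.

(ii) We may reduce the parent graph first. The mediators of the summary graph are the mediators outside $M$, and the same holds for bottlenecks.

Suppose that $M$ contains no leaking mediator. Every mediator in $M$ then has only mediators as offspring. Consider a directed path that starts at $k$ or at a mediator and has all inner nodes in $M$. It ends at a mediator if and only if its first arrow points to a mediator. Hence the same nodes leak in both graphs. If the cut graph is defined, cutting commutes with marginalising, so the same terminals are separated.

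Suppose instead that $j\in M$ leaks. On a route through $j$, let $p$ be the last node before $j$ outside $M$, and let $q$ be the first such node after $j$. Let $x$ be the first node outside $M$ on a leak path from $j$. The summary graph contains $p\to x$ and a dashed line between $x$ and $q$. Thus $p$ equals $k$ or leaks.

If the cut graph of the summary graph is not defined, the type is III. If it is defined, then $p$ is a station. The path from $p^+$, or from $k$ if $p=k$, through $x$ and $q$ and along the route to the next in-copy is active. Again the type is III. □

The type has to be read before conditioning on $c$. In Example 1, both graphs reduce to a single full line between $i$ and $k$ after conditioning on $y$ and marginalising over $x$, although their types differ.

**6.2. *Choosing the conditioning set.*** Let $C$ be a set on which conditioning cannot be avoided, and define routes and mediators with respect to $C$. Let $R$ be a set of available covariates, disjoint from $C$, from $\{k\}$ and from the mediators. We call $c$ *admissible* if $C\subseteq c\subseteq C\cup R$. All admissible sets have the same routes, and hence the same $\theta$.

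Let $A$ consist of $\{i\}\cup C$ and its ancestors, and put

$$c^*=C\cup(R\cap A).$$

For exact adjustment, the corresponding ancestral set is known to work whenever any set does, and a smallest adjustment set can be found in polynomial time (van der Zander, Liśkiewicz and Textor, 2019). The first property extends to bracketing. The second does not, unless P = NP.

PROPOSITION 4. Sets that secure the bounds.

(i) *If some admissible set is of type I or II, then so is $c^*$. If some admissible set is of type I, then so is $c^*$.*

(ii) *It is NP-complete to decide, for given $n$, whether an admissible set with at most $n$ nodes in $R$ is of type I or II. This holds even if the arrow $k\to i$ is the only route.*

PROOF. (i) Let $c$ be admissible and not of type III. Setting to zero the coefficients of all arrows pointing to nodes outside $A$ shows that the range for $c\cap A$ is contained in the range for $c$. By Proposition 2, $c\cap A$ is not of type III.

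All admissible subsets of $A$ have the same reduced graph. By Lemma 3, they have the same leaking mediators, the same cut graph and the same moral graph. Removing more nodes from this moral graph cannot connect two terminals. Hence $c^*$ is not of type III. If no mediator leaks for $c$, then none leaks for $C$, and so none leaks for $c^*$.

(ii) Membership in NP follows from Lemma 3. The following problem is NP-complete (Dahlhaus et al., 1994): given an undirected graph with three specified nodes $t_1,t_2,t_3$, can they be pairwise disconnected by deleting at most $n$ edges?

We may assume that there are no isolated nodes. Subdivide every edge by a new node, and let $R$ be the set of these nodes. Replace each edge of the subdivided graph by a new common offspring of its endpoints, and let $C$ be the set of these offspring. Put $k=t_1$ and $i=t_3$, and add the arrows $k\to i$ and $t_2\to i$.

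The only route is $k\to i$. After removing $C$, the moral graph of the cut graph is the subdivided graph, with $i^+$ in place of $t_3$ and with $i^-$ attached to $t_2$. By Lemma 3, an admissible set is of type I or II exactly when the corresponding edges disconnect $t_1,t_2,t_3$ pairwise. □

## 7. Discussion.

For Gaussian linear systems, a warning that a dependence is distorted can have only two meanings. For type II, a nonzero observed dependence has the correct sign, and $\rho^2$ limits how much of the generating dependence has been lost. With $\rho=0.8$ and $\beta>0$, for instance, $\theta$ lies between $\beta$ and $1.57\beta$. This holds however many selection steps there are and however strong they are. For type III, the conditional covariance matrix of the pair supports no bound on $\theta$. Since these statements concern second moments, they apply also to linear least-squares partial regressions in any system (1.1) with uncorrelated residuals.

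Sharpness refers to the information in $\Sigma$. The joint distribution with further observed variables, such as instruments, may narrow the interval or identify $\theta$, even for type III. Prior restrictions on the signs or sizes of the coefficients may also give bounds that the graph alone does not.

We have treated a single response and a single explanatory variable. For joint responses, the segment effects in (4.1) become matrices, and the shrinkage factors of successive selection steps need not commute. A classification for that case remains open.
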